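\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Limit of Fast Rates for Coding Schemes in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In finite dimension, a variance condition of Antos, Gy\"orfi and Gy\"orgy
improves the excess risk of $K$-means clustering from $m^{-1/2}$ to
$(\ln m)/m$. Maurer and Pontil asked whether $K$-dimensional coding schemes in
Hilbert spaces admit a similar improvement. We show that the minimax rate under
this condition is exactly $m^{-2/3}$ for every nondegenerate scheme whose class
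of operators is stable under contractions. This covers principal component
analysis, $K$-means clustering and sparse coding, and the rate is attained by
empirical risk minimization. For the Hilbert space version of nonnegative matrix
factorization the rate remains $m^{-1/2}$. For one-bit coding the exponent $2/3$
cannot be improved even if constants may depend on the distribution.
\end{abstract}

\section{Introduction}

Let $H$ be a real, separable, infinite dimensional Hilbert space. A coding
scheme in the sense of Maurer and Pontil \cite{MP} consists of a
\emph{codebook} $Y\subset\R^K$ and a class $\cT$ of linear maps $T:\R^K\to H$,
called \emph{implementations}. The implementation $T$ reconstructs a point $x$
with error
\[
f_T(x)=\min_{y\in Y}\|x-Ty\|^2 .
\]
We assume throughout that $Y$ is compact and spans $\R^K$, that $\cT$ is closed,
and that for some $c\ge1$ every $T\in\cT$ satisfies
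$\|T\|_Y:=\sup_{y\in Y}\|Ty\|\le c$. We fix $b\in[1,(1+c)^2]$ such that all
$f_T$ are at most $b$ on the unit ball of $H$. For a probability measure $\mu$
on this ball, the \emph{excess risk} of $T$ is
\[
\cE_\mu(T)=\E_\mu f_T-\inf_{T'\in\cT}\E_\mu f_{T'} .
\]
An \emph{algorithm} maps independent observations $x_1,\dots,x_m\sim\mu$ to a
member of $\cT$. The main example is an empirical minimizer $\hat T$, which
minimizes $\sum_if_T(x_i)$. By \cite[Theorem 1]{MP} its excess risk is
$O(m^{-1/2})$.

This order is optimal if nothing is assumed about $\mu$ \cite{BLL}, and for
$K$-means even the dependence on $K$ is now known \cite{Kmeans}. The last open
problem in \cite{MP} asks what can be gained from assumptions on $\mu$. It
suggests that the rate $(\ln m)/m$, obtained by Antos, Gy\"orfi and Gy\"orgy
\cite{AGG} for $K$-means in $\R^d$, may have an analogue for general coding
schemes. The hypothesis of \cite[Theorem 2]{AGG} makes sense for any scheme: for
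every $T\in\cT$ there is $T^\circ\in\cT$ with
\begin{equation}\label{eq:var}
\cE_\mu(T^\circ)=0\qquad\text{and}\qquad
\Var_\mu(f_T-f_{T^\circ})\le A\,\cE_\mu(T).
\end{equation}
Let $\cP_A$ be the set of probability measures on the unit ball which satisfy
this \emph{variance condition}. In fixed finite dimension the bound of
\cite{AGG} is uniform over $\cP_A$. We therefore study
\[
\cM_m(A)=\inf_{\tilde T}\ \sup_{\mu\in\cP_A}\E\,\cE_\mu(\tilde T),
\]
where the infimum runs over all algorithms.

Call $\cT$ \emph{solid} if $MT\in\cT$ whenever $T\in\cT$ and $M$ is a linear
contraction of $H$. Any class defined by upper bounds on norms $\|Tv\|$ is
solid. Our first result is a lower bound which holds whatever the codebook.

\begin{theorem}\label{th:lower}
Suppose that $\cT$ is solid and that $T(Y)$ has at least two points for some
$T\in\cT$. Then there is $\kappa>0$, depending only on $Y$ and $\cT$, such that
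for all $A\ge3b$ and $m\ge1$
\[
\cM_m(A)\ge\kappa\min\left\{\frac{A^{1/3}}{m^{2/3}},\ \frac1{\sqrt m}\right\}.
\]
\end{theorem}

In the excluded case each $T(Y)$ is a point, and one is merely estimating a
mean. The second result shows that the bound is attained.

\begin{theorem}\label{th:upper}
Suppose that $\cT$ is solid, $A\ge3b$, $\mu\in\cP_A$ and $\delta\in(0,1)$. With
probability at least $1-\delta$, every empirical minimizer satisfies
\[
\cE_\mu(\hat T)\le C\left(A^{1/3}\Big(\frac{K^2}{m}\Big)^{2/3}
+\frac{A\ln(e/\delta)}{m}\right),
\]
where $C$ depends only on $c$.
\end{theorem}

Integrate this bound when $A\le\sqrt m$ and use \cite[Theorem 1]{MP} otherwise.
For each scheme of Theorem \ref{th:lower} one obtains
\begin{equation}\label{eq:rate}
\cM_m(A)\asymp\min\{A^{1/3}m^{-2/3},\,m^{-1/2}\}\qquad(A\ge3b,\ m\ge1),
\end{equation}
with constants depending only on the scheme. There are no logarithmic factors,
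and nothing is assumed about the spectrum of the covariance.

Solidity cannot be dropped from Theorem \ref{th:upper}. A counterexample is
found among the four schemes of \cite{MP}, which we recall in Section
\ref{sec:ex}.

\begin{theorem}\label{th:nmf}
There is an absolute constant $\kappa>0$ such that nonnegative matrix
factorization with $K\ge3$ has $\cM_m(3)\ge\kappa/\sqrt m$ for all $m\ge K^4$.
\end{theorem}

The measures behind Theorems \ref{th:lower} and \ref{th:nmf} change with $m$.
One might still hope that each fixed $\mu\in\cP_A$ enjoys the rate $(\ln m)/m$,
with a constant depending on $\mu$. This fails already for $K=1$.

\begin{theorem}\label{th:fixed}
Let $K=1$, $Y=\{-1,1\}$ and $\cT=\{T:\|T\|_Y\le1\}$.
\begin{enumerate}
\item[(i)] There are $\mu\in\cP_{48}$ and $\kappa>0$ such that every empirical
minimizer has $\E\,\cE_\mu(\hat T)\ge\kappa\,m^{-2/3}/\ln^2m$ for all large $m$.
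\item[(ii)] For any algorithms $\tilde T_m$ and any positive numbers
$\alpha_m\to0$ there is $\mu\in\cP_{48}$ with
$\E\,\cE_\mu(\tilde T_m)\ge\alpha_m m^{-2/3}$ for infinitely many $m$.
\end{enumerate}
\end{theorem}

The closest earlier work is by Levrard, who removed the logarithm from the bound
of \cite{AGG} for regular densities on $\R^d$ \cite{Lev13}, and proved the rate
$1/m$ for $K$-means in Hilbert spaces under a margin condition \cite{Lev15}.
That condition makes the excess risk grow quadratically in the distance between
the centers and an optimal set of centers, which in turn implies
\eqref{eq:var}. Theorem \ref{th:lower} shows that \eqref{eq:var} alone does not
give a dimension-free bound of order $1/m$. The lower bound in \cite{Lev15} has
order $m^{-1/2}$ and concerns classes whose parameters deteriorate with $m$.
Fast rates for principal component analysis are known in terms of eigenvalues
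and their gaps \cite{BBZ,RW}, and the fast-rate bounds for other coding schemes
in \cite{VMB,LTX} involve the dimension of the data. For least squares
regression over a Hilbert ball a variance condition holds automatically, and the
known rates range from $1/m$ to $m^{-1/2}$ according to the spectrum \cite{BBM}.
To our knowledge the rate under \eqref{eq:var} alone had not been determined in
infinite dimension for any of the four schemes of \cite{MP}.

\section{Examples of coding schemes}\label{sec:ex}

We write $e_1,\dots,e_K$ for the standard basis of $\R^K$. Every linear map
$T:\R^K\to H$ factors as $T=US$, with $U:\R^K\to H$ an isometry and $S$ a
$K\times K$ matrix.

\subsection{Principal component analysis}

The codebook is the unit ball of $\R^K$, the implementations are the isometries,
and $b=c=1$. This class is not solid, but it may be exchanged for the solid
class of all contractions. Indeed a contraction $T=US$ has $f_T\ge f_U$. The
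optimal true and empirical risks of the two classes therefore agree, and
$f_T=f_U$ almost surely if $T$ is optimal. It follows that \eqref{eq:var} for
contractions implies \eqref{eq:var} for isometries. Conversely, \eqref{eq:var}
for isometries with $A\ge1$ gives
\[
\Var_\mu(f_T-f_{U^\circ})\le2\E_\mu(f_T-f_U)+2A\,\cE_\mu(U)\le2A\,\cE_\mu(T).
\]
So Theorems \ref{th:lower} and \ref{th:upper} both hold for principal component
analysis.

\subsection{$K$-means clustering and one-bit coding}

For $K$-means, $Y=\{e_1,\dots,e_K\}$ and $\cT=\{T:\|Te_k\|\le1\text{ for all
}k\}$, with $c=1$ and $b=4$. The class is solid, so \eqref{eq:rate} holds for
every $K\ge2$.

The scheme of Theorem \ref{th:fixed} is $2$-means with antipodal centers $\pm
t$. It stores one bit of $x$, the sign of $\langle x,t\rangle$. Optimizing the
length of $t$ leaves the problem of maximizing $\E_\mu|\langle x,e\rangle|$ over
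unit vectors $e$, the $L_1$ version of finding a principal component. This class
is also solid, so the exponent in Theorem \ref{th:fixed} is sharp.

\subsection{Nonnegative matrix factorization}

In the formulation of \cite{MP}, $Y$ is the part of the nonnegative orthant
inside the unit ball and
\[
\cT=\{T:\ \|Te_k\|=1,\ \langle Te_k,Te_l\rangle\ge0\text{ for all }k,l\}.
\]
For $\|x\|\le1$, the error $f_T(x)$ is the squared distance from $x$ to the cone
$T(\R^K_+)$ \cite[Lemma 2]{MP}, so $b=1$. By Theorem \ref{th:nmf}, the variance
condition does not improve the order in $m$ obtained in \cite{MP}. If the
constraints are relaxed to $\|Te_k\|\le1$, the class becomes solid and the rate
becomes $m^{-2/3}$. The smaller class is slower because the constraint on angles
can force the vectors $Te_k$ to have large components in directions which carry
very little variance. Our example uses data with negative inner products, as the
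formulation in \cite{MP} permits.

\subsection{Sparse coding}

Take for $Y$ the unit ball of $\ell_p^K$, $1\le p\le\infty$, and for $\cT$ the
same class as for $K$-means. Then $c=K^{1-1/p}$ and $b=1$, and \eqref{eq:rate}
holds for all $p$ and $K$.

\section{Proofs}

We collect some standard tools, develop a general way of producing hard measures
in $\cP_A$, and then prove the four theorems in order.

\subsection{Notation, definitions and auxiliary results}

We write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$, $N_\nu(\cH,\epsilon)$ for
the corresponding covering numbers of a function class $\cH$, and $P_E$ for the
orthogonal projection onto a subspace $E$. The Kullback--Leibler divergence is
$\KL$; it is at most the $\chi^2$ divergence. The map $T\mapsto f_T$ is
continuous for the supremum norm on the unit ball, so the function classes below
are separable and their suprema are measurable.

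\paragraph{The sphere.}
Let $\xi$ be uniform on the unit sphere of $\R^d$ and let $e$ be a unit vector.
Then $\E\langle\xi,e\rangle^2=1/d$ and $\E\langle\xi,e\rangle^4\le3/d^2$, so
$(\E|\langle\xi,e\rangle|)^2\ge1/(3d)$ by H\"older's inequality. For $t\ge0$ we
have $\Pr\{\langle\xi,e\rangle\ge t\}\le\exp(-dt^2/2)$ \cite{Ball}. The first
two nonzero eigenvalues of the spherical Laplacian are $d-1$ and $2d$. Thus, if
$\nabla$ is the spherical gradient, $g$ is Lipschitz and $q$ is a spherical
harmonic of degree two, then
\begin{equation}\label{eq:sphere}
(d-1)\Var g\le\E\|\nabla g\|^2,\qquad
2d\,\E[gq]=\E\langle\nabla g,\nabla q\rangle .
\end{equation}

\paragraph{Fano's inequality.}
Let $\mu_1,\dots,\mu_N$ have pairwise divergences at most $\beta$. Any rule
which guesses $i$ from $m$ observations of $\mu_i$ errs, for some $i$, with
probability at least $1-(m\beta+\ln2)/\ln N$ \cite{Yu}.

\paragraph{Empirical processes.}
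Let $\cH$ be a class of functions with $|h|\le b$, let $\hat\mu$ be the
empirical measure, and let $\sigma_i$ be independent random signs. Put
\[
\hat{\mathcal R}=\E_\sigma\sup_{h\in\cH}\Big|\frac1m\sum_i\sigma_ih(x_i)\Big|,
\qquad \hat s=\sup_{h\in\cH}\|h\|_{\hat\mu}.
\]
Symmetrization and contraction \cite{LT} give
\begin{equation}\label{eq:sym}
\E\sup_h|\E_\mu h-\E_{\hat\mu}h|\le2\E\hat{\mathcal R},\qquad
\E\hat s^2\le\sup_h\E_\mu h^2+8b\,\E\hat{\mathcal R}.
\end{equation}
The truncated form of Dudley's bound (see \cite{SST}) states that, for an
absolute constant $C_0$ and any $\alpha>0$,
\begin{equation}\label{eq:dudley}
\hat{\mathcal R}\le C_0\Big(\alpha+\frac1{\sqrt m}
\int_\alpha^{\max\{\alpha,\hat s\}}
\sqrt{\ln(2N_{\hat\mu}(\cH,\epsilon))}\,d\epsilon\Big).
\end{equation}
If $\Var_\mu h\le v$ on $\cH$, then by Bousquet's inequality \cite{Bou}, with
probability at least $1-e^{-t}$,
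\begin{equation}\label{eq:bou}
\sup_h(\E_\mu h-\E_{\hat\mu}h)\le4\E\hat{\mathcal R}+\sqrt{2vt/m}+3bt/m .
\end{equation}

\medskip
The difficulty in a lower bound is that \eqref{eq:var} has to be verified for
all $T$, although for a general codebook the optimal implementations are
unknown. The next lemma avoids this by tilting a given measure with the loss of
an extremal implementation. The tilted measure satisfies what \cite{vE} calls
the central condition, and the passage from there to a variance bound is well
known. We call $\cT$ \emph{invariant} if $O\cT=\cT$ for all orthogonal maps $O$
of $H$. Solid classes are invariant, and so is the class used for nonnegative
matrix factorization.

\begin{lemma}\label{le:tilt}
Let $\cT$ be invariant, let $\nu$ be a probability measure on the unit ball of a
finite dimensional subspace, and let $0<\eta\le1/b$. Then $Z(T)=\E_\nu e^{-\eta
f_T}$ attains its maximum on $\cT$. For any maximizer $T_0$, the measure
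\[
d\mu=Z(T_0)^{-1}e^{-\eta f_{T_0}}\,d\nu
\]
belongs to $\cP_{3/\eta}$, and for all $T\in\cT$
\begin{align}
\cE_\mu(T)&\ge\frac\eta9\,\|f_T-f_{T_0}\|_\nu^2,\label{eq:growth}\\
\E_\nu f_{T_0}&\le\E_\nu f_T+\eta\Var_\nu f_{T_0}.\label{eq:nearopt}
\end{align}
\end{lemma}

\begin{proof}
Enlarge the subspace by $K$ dimensions. An orthogonal map which fixes the
support of $\nu$ pointwise moves the range of any given $T$ into the enlarged
subspace without changing $Z(T)$. So a maximizer exists by compactness. (The
same argument shows that empirical minimizers exist.)

Put $h=f_T-f_{T_0}$. Then $\E_\mu e^{-\eta h}=Z(T)/Z(T_0)\le1$. Since
$e^{-t}\ge1-t+t^2/3$ for $t\le1$, we get $\E_\mu h\ge(\eta/3)\E_\mu h^2$. Hence
$T_0$ is optimal for $\mu$, and \eqref{eq:var} holds with $T^\circ=T_0$ and
$A=3/\eta$. The density $d\mu/d\nu$ lies in $[1/e,e]$, which gives
\eqref{eq:growth}. Finally, Jensen's inequality and the bound $e^t\le1+t+t^2$
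for $t\le1$ give
\[
e^{-\eta\E_\nu f_T}\le Z(T)\le Z(T_0)\le
e^{-\eta\E_\nu f_{T_0}}(1+\eta^2\Var_\nu f_{T_0}).
\]
Taking logarithms yields \eqref{eq:nearopt}.\qed
\end{proof}

If $\nu$ has symmetries, then one maximizer produces many.

\begin{lemma}\label{le:orbit}
In Lemma \ref{le:tilt}, suppose that $\nu$ is invariant under the orthogonal
group of a finite dimensional subspace $E$, acting as the identity on $E^\perp$.
Let $O$ be Haar distributed in this group and put
$D(O)=\|f_{OT_0}-f_{T_0}\|_\nu$. Suppose that $s_-,s_+>0$ and $L$ satisfy
\[
\sup_OD(O)\le s_+,\qquad \Pr\{D(O)<s_-\}\le e^{-L},\qquad
L\ge18m\eta^2s_+^2+2 .
\]
Then $\cM_m(3/\eta)\ge\eta s_-^2/72$.
\end{lemma}

\begin{proof}
We have $f_{OT}=f_T\circ O^{-1}$. So every $OT_0$ maximizes $Z$, and
$\|f_{OT_0}-f_{O'T_0}\|_\nu=D(O^{-1}O')$. Choose a maximal family
$O_1,\dots,O_N$ for which the functions $f_i=f_{O_iT_0}$ have mutual distances
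at least $s_-$. The sets $\{O:D(O_i^{-1}O)<s_-\}$ cover the group, so $N\ge
e^L$. The corresponding tilted measures $\mu_i\in\cP_{3/\eta}$ have the same
normalizing constant, and therefore
\[
\KL(\mu_i\|\mu_j)\le\E_{\mu_j}\big(e^{\eta(f_j-f_i)}-1\big)^2
\le e(e-1)^2\eta^2s_+^2\le9\eta^2s_+^2 .
\]
Given an algorithm $\tilde T$, guess the index of the $f_i$ nearest to
$f_{\tilde T}$ in $L_2(\nu)$. By Fano's inequality this guess is wrong with
probability at least $1/2$ under some $\mu_i$. When it is wrong, $\|f_{\tilde
T}-f_i\|_\nu\ge s_-/2$, and \eqref{eq:growth} gives $\cE_{\mu_i}(\tilde
T)\ge\eta s_-^2/36$.\qed
\end{proof}

For nonnegative matrix factorization we need the following fact. It says that a
cone without obtuse angles must leave a plane in order to fit three equally
spaced directions of that plane as well as possible.

\begin{lemma}\label{le:three}
There is an absolute constant $\epsilon_0\in(0,1)$ with the following property.
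Let $v_1,v_2,v_3$ be unit vectors with sum zero, spanning a plane $H_0$. Let
$p_1,p_2,p_3\in H$ satisfy $\langle p_i,p_j\rangle\ge0$ and $\langle
p_i,v_i\rangle=\|p_i\|^2$. If $\sum_i\|p_i\|^2\ge2-\epsilon_0$, then
$w=\frac13\sum_ip_i$ has distance at least $1/3$ from $H_0$.
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
\sum_i\Big\|p_i-\frac23v_i-w\Big\|^2+\frac13\sum_{i\ne j}\langle p_i,p_j\rangle
=\frac23\Big(2-\sum_i\|p_i\|^2\Big).
\]
So $\sum_i\|p_i\|^2\le2$. In the case of equality, $p_i=\frac23v_i+w$ and the
$p_i$ are orthogonal, which means that $\|w\|^2-\frac23\langle
v_k,w\rangle=\frac29$ for each $k$. Summing over $k$ gives $\|w\|=\sqrt2/3$, and
then $w\perp H_0$. Up to a rotation fixing $H_0$, the admissible triples form a
compact subset of $(H_0\oplus\R^3)^3$. As $\sqrt2/3>1/3$, the claim follows by
continuity.\qed
\end{proof}

\subsection{Proof of the main results}

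\subsubsection{Proof of Theorem \ref{th:lower}.}
We tilt the uniform measure on a sphere in dimension $d$, and show that both
$s_-$ and $s_+$ can be taken of order $1/d$.

Since $\cM_m(A)$ is nondecreasing in $A$, we may assume $A\le3b\sqrt m$. Put
$\eta=3/A$, so that $\eta\le1/b\le1$ and $m\eta^2\ge b^{-2}$. Fix $T_1\in\cT$
such that $T_1(Y)$ contains two points at distance $a>0$, and put
$\gamma=a^2/(12c^2)\le1/3$. Let
\begin{equation}\label{eq:dlarge}
d\ge\max\{64K/\gamma,\ 16K\ln(2K)\},
\end{equation}
and let $\nu$ be uniform on the unit sphere of a $d$-dimensional subspace $E$.
Expectations in this proof refer to $\nu$. On the sphere, $f_T=1-g_T$ with
\[
g_T(x)=\max_{y\in Y}\big(2\langle x,Ty\rangle-\|Ty\|^2\big).
\]
Let $T_0$ be given by Lemma \ref{le:tilt} and write $g=g_{T_0}$. Choose a
$K$-dimensional subspace $F\subset E$ containing the range of $P_ET_0$, and put
$P=P_F$. Then $g(x)$ depends only on $Px$.

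\smallskip\noindent\emph{Step 1: a competitor.}
Let $w$ be a unit vector parallel to the difference of the two points, and let
$e\in E$ be a unit vector. For $\theta\in[0,1]$ the map $Ty=\theta\langle
w,T_1y\rangle e$ lies in $\cT$ by solidity. Restricting the maximum in $g_T$ to
the two corresponding codes gives $\E g_T\ge\theta a\,\E|\langle
x,e\rangle|-\theta^2c^2$. For $\theta=a\,\E|\langle x,e\rangle|/(2c^2)$ this is
at least $\gamma/d$. By \eqref{eq:nearopt},
\begin{equation}\label{eq:step1}
\E g+\Var g\ge\gamma/d .
\end{equation}

\smallskip\noindent\emph{Step 2: the variance is small.}
Let $x$ be a point of the sphere where $g$ is differentiable, and let $\hat x$
be a nearest point to $x$ in $T_0(Y)$. The affine function $2\langle\cdot,\hat
x\rangle-\|\hat x\|^2$ touches $g$ from below at $x$, so $\nabla g(x)$ is the
projection of $2\hat x$ onto the tangent space. Also $\langle x,\hat
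x\rangle=\langle Px,\hat x\rangle$. Hence
\[
g(x)\le2\|Px\|^2-\tfrac12\|\hat x\|^2\le2\|Px\|^2-\tfrac18\|\nabla g(x)\|^2 .
\]
By \eqref{eq:sphere}, $\E g\le2K/d-\frac{d-1}8\Var g$. Together with
\eqref{eq:step1} this gives $\frac{d-9}8\Var g\le2K/d$. Using
\eqref{eq:dlarge}, and then \eqref{eq:step1} again, we obtain
\begin{equation}\label{eq:step2}
\Var g\le\frac{32K}{d^2},\qquad \E g\ge\frac\gamma{2d}.
\end{equation}
In Lemma \ref{le:orbit} we may thus take $s_+^2=128K/d^2$.

\smallskip\noindent\emph{Step 3: $g$ is correlated with a quadratic form.}
The function $q(x)=\|Px\|^2-K/d$ is a spherical harmonic of degree two, with
$\nabla q=2(Px-\|Px\|^2x)$. Since $2\langle x,\hat x\rangle\ge g(x)$,
\[
\langle\nabla g,\nabla q\rangle=4\langle x,\hat x\rangle(1-\|Px\|^2)
\ge2g\,(1-K/d-q).
\]
Now \eqref{eq:sphere} yields $(d+1)\E[gq]\ge(1-K/d)\E g$, and by
\eqref{eq:step2}
\begin{equation}\label{eq:step3}
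\E[gq]\ge\frac\gamma{4d^2}.
\end{equation}

\smallskip\noindent\emph{Step 4: most rotations move $g$.}
Define a symmetric operator $B$ on $E$ by
\[
\langle Bv,v\rangle=\E\big[(g(x)-\E g)\langle x,v\rangle^2\big].
\]
It has trace zero and commutes with the orthogonal maps of $E$ which fix $F$
pointwise. So it is the direct sum of an operator $B_F$ on $F$ and of the scalar
$-\tr B_F/(d-K)$ on $E\cap F^\perp$. Let $\beta$ be the operator norm of $B_F$,
and let $v_0\in F$ be a unit vector with $|\langle Bv_0,v_0\rangle|=\beta$.
Since $\tr B_F=\E[gq]$, inequality \eqref{eq:step3} gives
$\beta\ge\gamma/(4Kd^2)$.

The vector $v=O^{-1}v_0$ is uniform on the sphere. It satisfies
$\|Pv\|^2\le1/4$ except with probability at most $2K\exp(-d/(8K))\le
\exp(-d/(16K))$. When it does,
\[
|\langle Bv,v\rangle|\le\beta\Big(\frac14+\frac K{d-K}\Big)\le\frac\beta2,
\]
and therefore
\[
\frac\beta2\le|\langle Bv_0,v_0\rangle-\langle Bv,v\rangle|
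=\big|\E[(g-g\circ O^{-1})\langle x,v_0\rangle^2]\big|\le\frac{2D(O)}d .
\]
So we may take $s_-=\gamma/(16Kd)$ and $L=d/(16K)$.

Choose $d=\lceil C_1(m\eta^2)^{1/3}\rceil$. If $C_1$ is large enough in terms of
$K$, $\gamma$ and $b$, then \eqref{eq:dlarge} holds and
$L\ge18m\eta^2s_+^2+2$. Lemma \ref{le:orbit} gives
\[
\cM_m(A)\ge\frac{\eta\gamma^2}{72(16Kd)^2}\ge\kappa A^{1/3}m^{-2/3},
\]
as required.\qed

\subsubsection{Proof of Theorem \ref{th:upper}.}
The key fact is that, in a solid class, the $\epsilon$-optimal implementations
have $\epsilon$-entropy $O(1/\epsilon)$. For comparison, the bound for the whole
class is $O(1/\epsilon^2)$. Write
\[
\cF_\nu(r)=\{f_T:\ T\in\cT,\ \cE_\nu(T)\le r\}.
\]
In this part $C$ denotes constants which depend only on $c$.

\begin{proposition}\label{pr:entropy}
Let $\cT$ be solid and let $\nu$ be a finitely supported probability measure on
the unit ball. For all $r,\epsilon>0$,
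\[
\ln N_\nu(\cF_\nu(r),\epsilon)\le CK^2\Big(\frac1\epsilon+\frac
r{\epsilon^2}\Big).
\]
\end{proposition}

A nearly optimal $T$ makes little use of directions of small variance, because
otherwise shrinking these directions would improve it. This makes $f_T$
insensitive to a suitable Gaussian perturbation of $T$. We combine this
observation with the device from \cite{MP} of factoring out an isometry and
covering the remaining matrix. The final count follows the Gaussian proof of the
dual Sudakov inequality \cite[Section 3.3]{LT}. Gaussian perturbations of the
centers were used for $K$-means in \cite{AC}.

\begin{proof}
It suffices to bound, for $\epsilon\le1$, the size of a subset of $\cF_\nu(r)$
with mutual distances greater than $18\epsilon$. Larger scales follow by
monotonicity, since the covering number at scale $b$ is one. Put
\[
\lambda=\frac\epsilon K,\qquad \tau^2=\frac{\epsilon^2}{K(r+2\epsilon)}.
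\]
Let $E$ be a subspace of finite dimension greater than $K$ which contains the
support of $\nu$. Let $\Sigma=\E_\nu[x\otimes x]$, with eigenvalues
$\lambda_1\ge\lambda_2\ge\dots$ of sum at most one. Let $P$ project onto the
span of $K$ leading eigenvectors, chosen in $E$, and put $E'=(I-P)E$. Define
\[
W=(I+\Sigma/\lambda)^{-1/2}(I-P),\qquad W^+=(I+\Sigma/\lambda)^{1/2}(I-P).
\]
In operator norm, $\|W\|\le1$ and $\|W\Sigma W\|\le\lambda$. Also
$\|W^+\|^2\le2/\epsilon$, because $\lambda_{K+1}\le1/K$.

\smallskip\noindent\emph{Step 1: shrinking.}
Fix $T$ with $\cE_\nu(T)\le r$ and factor $WT=US$ with $U$ an isometry. The
operator $M=I-W^2$ is a contraction, so $MT\in\cT$. For $y\in Y$,
\begin{align*}
f_{MT}(x)\le\|x-Ty+W^2Ty\|^2
&\le\|x-Ty\|^2+2\langle Wx,WTy\rangle-\|WTy\|^2\\
&\le\|x-Ty\|^2+2\|U^*Wx\|^2-\tfrac12\|Sy\|^2 .
\end{align*}
Put $h(x)=f_T(x)-f_{MT}(x)+2\|U^*Wx\|^2$ and
$\Delta(x,y)=\|x-Ty\|^2-f_T(x)\ge0$. We have shown that
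\begin{equation}\label{eq:self}
\tfrac12\|Sy\|^2\le\Delta(x,y)+h(x)\qquad\text{for all }y\in Y.
\end{equation}
Taking for $y$ an optimal code shows that $h\ge0$. Moreover
\begin{equation}\label{eq:meanh}
\E_\nu h\le r+2\tr(U^*W\Sigma WU)\le r+2\epsilon .
\end{equation}

\smallskip\noindent\emph{Step 2: perturbing.}
Put $S'=(T^*T)^{1/2}$, $S''=PT$ and $\theta=(S,S',S'')$. For a linear map
$V:\R^K\to E'$ and $x\in E$ define
\[
F_{\theta,V}(x)=\|x\|^2+\min_{y\in Y}\big(\|S'y\|^2-2\langle x,S''y\rangle
-2\langle V^*W^+x,Sy\rangle\big).
\]
Since $WW^+=I-P$ and $W^+E\subset E'$, we have $f_T=F_{\theta,V_T}$ on $E$,
where $V_T=P_{E'}U$. Let $G:\R^K\to E'$ have independent standard Gaussian
entries in orthonormal bases. Let $V=V_T+\tau WG$, with law $\pi_T$, and put
$\zeta=\tau G^*(I-P)x$. Then
\[
F_{\theta,V}(x)-f_T(x)=\min_{y\in Y}\big(\Delta(x,y)-2\langle\zeta,Sy\rangle\big).
\]
By \eqref{eq:self},
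\[
2|\langle\zeta,Sy\rangle|\le\sqrt8\,\|\zeta\|\big(\sqrt\Delta+\sqrt h\big)
\le\Delta+2\|\zeta\|^2+\sqrt{8h}\,\|\zeta\| .
\]
We use this for all $y$ to bound the minimum from below, and for an optimal code
to bound it from above. The result is
\[
|F_{\theta,V}(x)-f_T(x)|\le2\|\zeta\|^2+\sqrt{8h(x)}\,\|\zeta\| .
\]
For $\|x\|\le1$ we have $\E_G\|\zeta\|^2\le K\tau^2\le\epsilon/2$ and
$\E_G\|\zeta\|^4\le3K^2\tau^4$. With \eqref{eq:meanh} this yields
\begin{equation}\label{eq:pert}
\big(\E_G\|F_{\theta,V}-f_T\|_\nu^2\big)^{1/2}
\le\sqrt3\,\epsilon+\sqrt{8K\tau^2(r+2\epsilon)}\le5\epsilon .
\end{equation}
Let $\pi$ be the law of $\tau G$, which does not depend on $T$. The eigenvalues
of $W^2$ on $E'$ are $w_i=(1+\lambda_i/\lambda)^{-1}\le1$ for $K<i\le\dim E$.
The formula for the divergence of two Gaussian measures gives
\begin{equation}\label{eq:kl}
\KL(\pi_T\|\pi)=\frac{\tr V_T^*V_T}{2\tau^2}+\frac K2\sum_i(w_i-1-\ln w_i)
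\le\frac K{2\tau^2}+\frac K{2\lambda}=:\Lambda ,
\end{equation}
where $2\Lambda=K^2(r/\epsilon^2+3/\epsilon)$.

\smallskip\noindent\emph{Step 3: counting.}
Each of $S,S',S''$ lies in the ball of radius $c$ of a $K^2$-dimensional space
with norm $\|\cdot\|_Y$. Put $\omega=\epsilon^{3/2}/(9c)$. Each ball contains an
$\omega$-net of at most $(4c/\omega)^{K^2}$ points (see
\cite[Proposition 1]{MP}). Let $\bar\theta$ be a triple of net points nearest to
$\theta$. For $x$ in the support of $\nu$,
\[
|F_{\bar\theta,V}(x)-F_{\theta,V}(x)|
\le2\omega\big(c+1+\sqrt{2/\epsilon}+\|\zeta\|\big),
\]
and the right side has root mean square at most $\epsilon$. By \eqref{eq:pert}
and Markov's inequality, the set
\[
B_T=\{V:\ \|F_{\bar\theta,V}-f_T\|_\nu\le9\epsilon\}
\]
has $\pi_T(B_T)\ge1/2$. The data processing inequality gives
$\KL(\pi_T\|\pi)\ge\pi_T(B_T)\ln(1/\pi(B_T))-\ln2$, so that
$\pi(B_T)\ge e^{-2\Lambda}/4$ by \eqref{eq:kl}.

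If two implementations share the same $\bar\theta$ and their losses are more
than $18\epsilon$ apart, then their sets $B_T$ are disjoint. The logarithm of
the size of a separated set is therefore at most
\[
3K^2\ln\big(36c^2\epsilon^{-3/2}\big)+2\Lambda+\ln4
\le CK^2\big(1/\epsilon+r/\epsilon^2\big).
\]
This proves the proposition.\qed
\end{proof}

The rest is localization in the manner of \cite{BBM,Kol}. Put $u=K^2/m$ and
$\ell=\ln(1/u)$. We may assume $u\le1/3$, because the excess risk never exceeds
$b$. Let $\Psi=\sup_T|\E_\mu f_T-\E_{\hat\mu}f_T|$. Proposition
\ref{pr:entropy} with $\nu=\hat\mu$ and $r=b$, together with \eqref{eq:sym} and
with \eqref{eq:dudley} for $\alpha=u$, gives $\E\Psi\le C\sqrt u\,\ell$.

For each $T$ fix $T^\circ$ as in \eqref{eq:var}, and let
\[
\cH(r)=\{f_T-f_{T^\circ}:\ \cE_\mu(T)\le r\}.
\]
Its members have variance at most $Ar$ and second moment at most $Ar+br\le2Ar$.
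Each is a difference of two members of $\cF_{\hat\mu}(r+2\Psi)$. For this class,
Proposition \ref{pr:entropy} and \eqref{eq:dudley} thus give
\[
\hat{\mathcal R}\le C\big(u+\sqrt{u\hat s}+\ell\sqrt{u(r+2\Psi)}\big).
\]
Let $\phi(r)=\E\hat{\mathcal R}$. By Jensen's inequality and \eqref{eq:sym},
\[
\phi(r)\le C\big(u+u^{1/2}(Ar)^{1/4}+u^{1/2}\phi(r)^{1/4}
+\ell\sqrt{ur}+u^{3/4}\ell^{3/2}\big).
\]
By Young's inequality the third term contributes at most $\phi(r)/2+Cu^{2/3}$.
Also $\ell\sqrt u\le Cu^{1/3}$ and $u^{3/4}\ell^{3/2}\le Cu^{2/3}$. With
$r_0=A^{1/3}u^{2/3}$ we conclude that
\[
\phi(r)\le C\big(r_0+r_0^{3/4}r^{1/4}+\sqrt{r_0r}\big)\le C\sqrt{r_0r}
\qquad(r\ge r_0).
\]

Let $r_*=C_2(r_0+A\ln(e/\delta)/m)$ with $C_2\ge1$. For $j\ge1$ put $r_j=2^jr_*$
and $t_j=j+\ln(1/\delta)$, so that $At_j/m\le r_j/C_2$ and
$\sum_je^{-t_j}\le\delta$. By \eqref{eq:bou}, with probability at least
$1-\delta$ we have for all $j\ge1$
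\[
\sup_{h\in\cH(r_j)}(\E_\mu h-\E_{\hat\mu}h)\le\frac{Cr_j}{\sqrt{C_2}}\le\frac{r_j}2,
\]
provided that $C_2$ is large enough. The function $h=f_{\hat T}-f_{\hat
T^\circ}$ has $\E_{\hat\mu}h\le0$ and $\E_\mu h=\cE_\mu(\hat T)$. On this event
$\cE_\mu(\hat T)$ therefore lies in none of the intervals $(r_j/2,r_j]$, and so
it is at most $r_*$.\qed

\subsubsection{Proof of Theorem \ref{th:nmf}.}
This time $s_-$ and $s_+$ will be of order $1/\sqrt d$. Take $v_1,v_2,v_3$,
$H_0$ and $\epsilon_0$ as in Lemma \ref{le:three}, put $\rho^2=\epsilon_0/6$,
and let $E\perp H_0$ have dimension
\begin{equation}\label{eq:dnmf}
d\ge\max\{27K^2,\ 6K/\epsilon_0\}.
\end{equation}
Let $\nu$ be the law of $\rho(v+\xi)$, where $v$ is uniform on
$\{v_1,v_2,v_3\}$ and $\xi$ is independent and uniform on the unit sphere of
$E$. We use Lemma \ref{le:tilt} with $\eta=1$.

Let $\Pi_T$ be the metric projection onto the cone $T(\R_+^K)$, and put
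\[
g_T(x)=\|\Pi_Tx\|^2=\langle\Pi_Tx,x\rangle
=\max_{y\in\R^K_+}\big(2\langle x,Ty\rangle-\|Ty\|^2\big).
\]
Then $f_T(\rho(v+\xi))=\rho^2(2-g_T(v+\xi))$. The function $g_T$ is convex, its
gradient $2\Pi_T$ is $2$-Lipschitz, and it depends only on the projection $Q_Tx$
of $x$ onto the range of $T$. Hence
\begin{equation}\label{eq:taylor}
g_T(v+\xi)=g_T(v)+2\langle\Pi_Tv,\xi\rangle+R,\qquad0\le R\le\|Q_T\xi\|^2 .
\end{equation}
In particular $\E R\le K/d$ and $\E R^2\le3K^2/d^2\le1/(9d)$.

We first show that the maximizer $T_0$ can be chosen with range in $H_0\oplus
E$. Write $T_0=P_{H_0}T_0+US$, with $U$ an isometry into $H_0^\perp$. Write also
$P_EU=U'M$, with $U'$ an isometry into $E$ and $M$ a contraction of $\R^K$. For
fixed $v$, the integrand of $Z(T_0)$ has the form $\Phi(U^*\xi)$, where $\Phi$
is convex and does not depend on $U$. Now $U^*\xi=M^*U'^*\xi$, the matrix $M^*$
is a convex combination of orthogonal matrices, and the law of $U'^*\xi$ is
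orthogonally invariant. So $\E\Phi(U^*\xi)\le\E\Phi(U'^*\xi)$. The map
$P_{H_0}T_0+U'S$ has the same Gram matrix as $T_0$. It therefore lies in $\cT$
and is also a maximizer.

Fix such a $T_0$ and put $g=g_{T_0}$, $p_i=\Pi_{T_0}v_i$ and
$w=\frac13\sum_ip_i$. For a unit vector $e\in E$, the three vectors
$\sqrt{2/3}\,v_i+\sqrt{1/3}\,e$ are orthonormal. Using them as columns, with
repetitions if $K>3$, gives $T\in\cT$ with $\E g_T(v+\xi)\ge2/3$. We have
$\Var_\nu f_{T_0}\le\rho^4$, so \eqref{eq:nearopt} and \eqref{eq:taylor} imply
\[
\frac13\sum_i\|p_i\|^2+\frac Kd\ge\E g(v+\xi)\ge\frac23-\rho^2 .
\]
Thus $\sum_i\|p_i\|^2\ge2-\epsilon_0$. As $w\in H_0\oplus E$, Lemma
\ref{le:three} gives $\|P_Ew\|\ge1/3$. By \eqref{eq:taylor}, the vector
\[
z=\E[g(v+\xi)\,\xi]=\frac2dP_Ew+\E[R\,\xi]
\]
has norm at least $2/(3d)-\sqrt{\E R^2/d}\ge1/(3d)$.

Let $O$ be an orthogonal map of $E$. By \eqref{eq:taylor}, both $g(v+\xi)$ and
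$g(v+O^{-1}\xi)$ are within $3/\sqrt d$ of $g(v)$ in $L_2$. So we may take
$s_+=6\rho^2/\sqrt d$. On the other hand,
\[
\|Oz-z\|=\big\|\E[(g(v+O^{-1}\xi)-g(v+\xi))\,\xi]\big\|
\le\frac{D(O)}{\rho^2\sqrt d}.
\]
The left side is at least $\|z\|$ unless $\langle Oz,z\rangle>\|z\|^2/2$, which
has probability at most $\exp(-d/8)$. So we may take $s_-=\rho^2/(3\sqrt d)$ and
$L=d/8$. Choose $d=\lceil C_3\sqrt m\rceil$ with $C_3$ a large absolute
constant. For $m\ge K^4$, both \eqref{eq:dnmf} and the hypotheses of Lemma
\ref{le:orbit} hold, and $\cM_m(3)\ge\rho^4/(648d)\ge\kappa/\sqrt m$.\qed

\subsubsection{Proof of Theorem \ref{th:fixed}.}
Identify $T$ with $t=T(1)$, so that
\[
f_t(x)=\|x\|^2-2|\langle x,t\rangle|+\|t\|^2 .
\]
Write $H$ as an orthogonal sum of planes $H_j$, and let $t_j=P_{H_j}t$. For a
measure carried by the union of the planes, the risk is a constant plus a sum of
functions of the individual $t_j$. This lets us place infinitely many testing
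problems in one measure.

Consider first one plane, with unit vectors $v_1,v_2,v_3$ of sum zero and
weights $\pi_k\ge0$. For $s\in\{-1,1\}^3$ let $z_s=\sum_ks_k\pi_kv_k$. Then
\begin{equation}\label{eq:psi}
\psi(t):=\|t\|^2-2\sum_k\pi_k|\langle v_k,t\rangle|
=\min_s\big(\|t-z_s\|^2-\|z_s\|^2\big),
\end{equation}
and the minimum is attained at the signs of the $\langle v_k,t\rangle$. Say that
$s$ \emph{singles out} $k$ if $s_k$ differs from the two other signs. In that
case
\begin{equation}\label{eq:single}
\|z_s\|^2=\sum_l\pi_l^2+\sum_{l<l'}\pi_l\pi_{l'}-2\prod_{l\ne k}\pi_l .
\end{equation}
A constant $s$ gives a value no larger than any of these three.

Let $0<w\le1/2$ and $a\in\{1,2\}$. Take $\pi_a=(1+2w)/3$ and the two other
weights equal to $(1-w)/3$. By \eqref{eq:single}, $\|z_s\|$ is largest when $s$
singles out $a$, and then $z_s=\pm z^*$ with $z^*=\frac{2+w}3v_a$. All other $s$
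have $\|z^*\|^2-\|z_s\|^2\ge2w(1-w)/3\ge w/3$. For every $s$ we also have
$\min_\pm\|t\pm z^*\|^2\le2\|t-z_s\|^2+4$. So \eqref{eq:psi} gives
\begin{equation}\label{eq:block}
\psi(t)-\min\psi\ge\frac w{12}\min_\pm\|t\pm z^*\|^2 .
\end{equation}

Now take masses $w_j\in(0,1/2]$ of sum one, and a sequence $\mathbf a$ with
$a_j\in\{1,2\}$. Let $\mu_{\mathbf a}$ give mass $w_j$ to $H_j$, distributed
over vectors $v_{j1},v_{j2},v_{j3}$ as above with $w=w_j$ and $a=a_j$. The plane
$H_j$ contributes $w_j^2\psi(t_j/w_j)$ to the risk. Hence the vector $t^*$ with
components $t_j^*=w_j\frac{2+w_j}3v_{ja_j}$, which lies in the unit ball, is
optimal. With $\delta_j=\min_\pm\|t_j\pm t_j^*\|$, inequality \eqref{eq:block}
and the formula for $f_t$ give
\begin{equation}\label{eq:sum}
\cE_{\mu_{\mathbf a}}(t)\ge\frac1{12}\sum_jw_j\delta_j^2,\qquad
\Var_{\mu_{\mathbf a}}(f_t-f_{t^*})\le4\sum_jw_j\delta_j^2 .
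\end{equation}
So $\mu_{\mathbf a}\in\cP_{48}$. Say that $t$ \emph{misses} the plane $H_j$ if
$\delta_j\ge w_j/3$. Each missed plane contributes at least $w_j^3/108$ to the
lower bound in \eqref{eq:sum}.

\smallskip\noindent\emph{Part (i).}
Index the planes by $j\ge3$, let $w_j$ be proportional to $1/(j\ln^2j)$, and let
$\mu=\mu_{\mathbf a}$ with all $a_j=1$. Let $j_m$ be the first index with
$mw_j^3\le1/12$. Then $j_m\asymp m^{1/3}/\ln^2m$, and $w_j\asymp m^{-1/3}$ for
$j_m\le j\le2j_m$. For such $j$, let $\Omega_j$ be the event that all three
points of $H_j$ are observed, and $v_{j2}$ more often than $v_{j1}$.

If the three points had equal mass $w_j/3$, then by symmetry $\Pr\Omega_j$ would
tend to $1/2$, uniformly in these $j$, because $mw_j\to\infty$. The divergence
of $\mu$ from the measure modified in this way is at most $2w_j^3$. By Pinsker's
inequality the laws of the two samples differ by at most $\sqrt{1/12}<0.3$ in
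total variation. So $\Pr\Omega_j\ge1/6$ under $\mu$, for large $m$.

The unconstrained minimizers of the empirical risk lie in the unit ball. Hence
the component $\hat t_j$ of an empirical minimizer minimizes \eqref{eq:psi} with
the empirical frequencies as weights, and its sign pattern maximizes $\|z_s\|$.
On $\Omega_j$ this pattern cannot single out $1$, by \eqref{eq:single}. But
every vector at distance less than $w_j/3\le\|t_j^*\|/2$ from $\pm t_j^*$ has a
pattern which does. So $\hat t$ misses $H_j$ on $\Omega_j$, and
\[
\E\,\cE_\mu(\hat t)\ge\frac1{648}\sum_{j=j_m}^{2j_m}w_j^3
\ge\frac{\kappa\,m^{-2/3}}{\ln^2m}.
\]

\smallskip\noindent\emph{Part (ii).}
We use a random parameter and Fatou's lemma, as in \cite{AL}. For each $n\ge1$
form a group of $N_n$ planes, each of mass $\omega_n=2^{-n}/N_n$, and put
$m_n=\lfloor1/(12\omega_n^3)\rfloor$. Choose the $N_n$ so large that the $m_n$
are positive and increasing, with $\alpha_{m_n}\le4^{-n}$. Let the $a_j$ be
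independent and uniform on $\{1,2\}$.

Two measures which differ only in $a_j$ have divergence
$w_j^2\ln\frac{1+2w_j}{1-w_j}\le6w_j^3$. For $j$ in group $n$, the laws of their
samples of size $m_n$ thus differ by at most $1/2$ in total variation. The two
candidate pairs $\pm t_j^*$ are more than $2w_j/3$ apart, so any $t$ misses
$H_j$ for at least one value of $a_j$. Consequently $\tilde T_{m_n}$ misses
$H_j$ with probability at least $1/4$ on average over $\mathbf a$.

Let $X_n(\mathbf a)\in[0,1]$ be the expected fraction of planes in group $n$
which $\tilde T_{m_n}$ misses under $\mu_{\mathbf a}$. By Fatou's lemma,
$\E_{\mathbf a}\limsup_nX_n\ge1/4$. So some $\mathbf a$ has $X_n(\mathbf
a)\ge1/5$ for infinitely many $n$. For these $n$,
\[
\E\,\cE_{\mu_{\mathbf a}}(\tilde T_{m_n})\ge\frac{N_n\omega_n^3}{540}
\ge\frac{2^{-n}}{540}(24m_n)^{-2/3},
\]
and this exceeds $\alpha_{m_n}m_n^{-2/3}$ once $n$ is large.\qed

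\section{Concluding remarks}

Under the variance condition of \cite{AGG}, the excess risk bound of \cite{MP}
improves from $m^{-1/2}$ to $m^{-2/3}$, and no further, for every nondegenerate
solid scheme. For nonnegative matrix factorization with $K\ge3$ it does not
improve. The two proofs show where the difference comes from. If data are spread
evenly over $d$ dimensions and implementations can be shrunk, then competing
good implementations have losses which differ by about $1/d$, and the hardest
dimension is $m^{1/3}$. If the constraints prevent shrinking, the losses can
differ by $1/\sqrt d$, and the hardest dimension is $m^{1/2}$.

Several questions remain. Our bounds match in $m$ and $A$, but we have not shown
that the factor $K^{4/3}$ in Theorem \ref{th:upper} is needed for any codebook.
The proof of Theorem \ref{th:fixed} relies on the centers being antipodal, and
does not decide whether a single measure in $\cP_A$ can be polynomially slower
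than $1/m$ for ordinary $K$-means. Finally, we do not know whether an invariant
class which is not solid can have an exponent strictly between $1/2$ and $2/3$.

\end{document}
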